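# A SHORT PROOF OF THE $\epsilon^{-6}$ BARRIER FOR FEDERATED LORA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedAvg(LoRA) fine-tunes a shared model by taking local gradient steps on two low-rank factors and averaging the results. Anonymous (2026) showed that, with $K\ge2$ local steps, its worst-case communication complexity is $\Theta(\epsilon^{-6})$. The difficult half is the lower bound, where one instance must defeat every stepsize sequence in $(0,1]$. We give a short proof of this bound. Our instance keeps the two factors equal and makes the gap between the clients grow monotonically within a round. Two elementary lemmas about a two-variable recursion then suffice. The result is also stronger, because neither the instance nor the constant in front of $\epsilon^{-6}$ depends on $K$. We include a condensed proof of the matching upper bound, and a single proof of the two $O(\epsilon^{-4})$ guarantees for the corrected method FedStabLoRA.

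## 1 INTRODUCTION

LoRA (Hu et al., 2022) adapts a pretrained weight matrix by adding a product $BA$ of thin matrices. When the data are spread over clients, it can be combined with FedAvg (McMahan et al., 2017): every client takes $K$ gradient steps on $(B,A)$, and the server averages each factor. The curvature of the objective grows with the factors, so the usual smooth analysis does not apply directly.

Centralized LoRA gradient descent finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ steps (Wang et al., 2026). Anonymous (2026) proved that local steps raise the exponent to six, whatever the stepsizes in $(0,1]$, and that client corrections bring it back to four.

The proof of their lower bound is long. It follows four factor coordinates through products of $2\times2$ matrices, controls the growth of $\|A\|^2-\|B\|^2$ over the entire run, and uses a nested induction over several ranges of position and stepsize. We ask: *is there a hard instance for which none of this is needed?*

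Two choices give such an instance. First, we start at $B=A^\top$ and use losses with symmetric gradients, so no imbalance ever appears. Second, the client-specific term is an arctangent whose argument has a slightly oscillating scale. It never pulls the clients back together, and its effect along the direction of progress decays like the reciprocal of their distance. A large stepsize separates the clients in the first step and thereby cancels its own effect on all later steps.

**Contributions.**

- **A short lower-bound proof.** We prove Theorem 4.2 of Anonymous (2026) in full. The argument, in Appendices C.1–C.5, uses only calculus and can be read on its own.
- **Uniformity in $K$.** The earlier coefficient of $\epsilon^{-6}$ is of order $K^{-6}$. Ours is an absolute constant, as is the $K$-dependence of the upper bound. A separate reduction gives the same conclusion from $B^0=0$.
- **The accompanying upper bounds.** We reprove the other three main-text theorems of that paper. One argument covers FedStabLoRA under both full and partial participation.

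## 2 RELATED WORK

**Federated LoRA lower bounds.** The only earlier proof of the $\Omega(\epsilon^{-6})$ bound that we know is that of Anonymous (2026), and we keep its plan. The mirror-image clients, the slope of order $\epsilon/\sqrt{x}$, the oscillation that creates slow intervals, and the potential measuring how much of those intervals has been crossed all come from that paper. We change the client-specific term and the initialization, and we count progress one local step at a time.

**LoRA convergence theory.** Mu & Klabjan (2025) analyze centralized LoRA without bounded factors. Wang et al. (2026) bound the factors by applying Cauchy–Schwarz to the summed descent inequality, and they also use smoothness on a ball. Our upper bounds use both devices. Conservation of balance between factors is a standard tool for factorized models; see Du et al. (2018).

**Federated optimization.** Glasgow et al. (2022) prove lower bounds for FedAvg on convex objectives. Dandi et al. (2021) use small-step expansions to relate client drift to the disagreement between client gradients. Such expansions help explain the slow intervals, but they do not cover large stepsizes. FedStabLoRA builds on the control variates of SCAFFOLD (Karimireddy et al., 2020).

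**Incremental surrogate methods.** We analyze FedStabLoRA as an inexact form of Finito/MISO (Defazio et al., 2014; Mairal, 2015), adapting Mairal's majorization argument. Latafat et al. (2021) prove descent for Finito/MISO along every sampling sequence, with a potential built from convex conjugates. The partial-participation proof of Anonymous (2026) uses a potential of that form together with a smooth cutoff. Explicit quadratic surrogates let us avoid both.

## 3 PROBLEM SETUP

**Objective and factors.** Client $i\in[N]$ has a loss $F_i:\mathbb R^{m\times n}\to\mathbb R$ and a weight $p_i>0$, where $\sum_ip_i=1$. For $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$, write

$$V=\begin{bmatrix}B\\A^\top\end{bmatrix},\qquad J_i(V)=F_i(BA),\qquad F=\sum_ip_iF_i,\qquad J=\sum_ip_iJ_i.$$

Norms are Frobenius unless stated otherwise. By the chain rule,

$$\nabla J_i(V)=\begin{bmatrix}0&\nabla F_i(BA)\\\nabla F_i(BA)^\top&0\end{bmatrix}V.\tag{1}$$

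A point is $\epsilon$-stationary when $\|\nabla J(V)\|\le\epsilon$.

**Assumption 3.1** (Smoothness). Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.2** (Lower bound). $F\ge F_\star$ for some finite $F_\star$.

**Assumption 3.3** (Heterogeneity). $\sum_ip_i\|\nabla F_i(X)-\nabla F(X)\|^2\le\zeta^2$ at every $X$.

Put $\Delta_0=J(V^0)-F_\star$ and $p_{\min}=\min_ip_i$.

**FedAvg(LoRA).** Round $t$ computes

$$V_{i,0}^t=V^t,\qquad V_{i,k+1}^t=V_{i,k}^t-\eta_t\nabla J_i(V_{i,k}^t)\quad(0\le k<K),\qquad V^{t+1}=\sum_ip_iV_{i,K}^t.$$

## 4 CONVERGENCE OF FEDAVG(LORA)

### 4.1 Upper Bound

**Theorem 4.1** (Anonymous, 2026). *Let Assumptions 3.1–3.3 hold. There is $a_0\in(0,1]$, determined by $L,p_{\min},\Delta_0,\|V^0\|$ and an upper bound on $\zeta$, with the following property. For $K,T\ge1$ and $0<a\le a_0$, put $\theta=1-1/K$ and*

$$\gamma=\frac{a}{\sqrt T+(\theta\zeta)^{1/3}T^{2/3}}.$$

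*Then the constant stepsize $\eta=\gamma/K$ gives*

$$\frac1T\sum_{t<T}\|\nabla J(V^t)\|^2\le\frac{4\Delta_0+1}{a}\left(\frac1{\sqrt T}+\frac{(\theta\zeta)^{1/3}}{T^{1/3}}\right).$$

Thus $O(\epsilon^{-4}+\theta\zeta\epsilon^{-6})$ rounds suffice. Appendix B condenses the original argument by working on one fixed ball.

### 4.2 Lower Bound

**Theorem 4.2** (Matching lower bound). *Let $K\ge2$ and $0<\epsilon\le10^{-7}/K$. There is a rank-one instance with two clients of weight $1/2$, depending on $\epsilon$ but not on $K$, that satisfies Assumptions 3.1–3.3 with*

$$L=3,\qquad\zeta=2,\qquad\Delta_0\le1,\qquad\|V^0\|^2=2.$$

*On this instance, every stepsize sequence in $(0,1]$ gives*

$$\|\nabla J(V^t)\|>\epsilon\qquad\text{for all }0\le t<10^{-26}\epsilon^{-6}.\tag{2}$$

This is Theorem 4.2 of Anonymous (2026) with $c_K=10^{-26}$ and $\epsilon_0(K)=10^{-7}/K$. Since the instance is fixed before the stepsizes, adaptive rules are covered.

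**Proof idea.** The clients have losses

$$F_\pm(X)=f(X_{11})\mp\arctan\!\Big(\exp\!\big(\tfrac1{100}\sin X_{11}\big)\,(X_{12}+X_{21})\Big).$$

Their factors always have the form $B=A^\top=(v,\pm w)^\top$, and averaging resets $w$ to zero. The common term pushes $v$ forward with force $\epsilon$ over a distance $R\asymp1/\epsilon$. On a constant fraction of this distance, the arctangent pushes backward with force of order $R\,u/(1+u^2)$, where $u\approx2vw$.

Local steps are too short to jump over these parts. Inside them, the forward force wins only while $u=O(R^{-2})$. Since $u$ initially grows at speed of order $R^2$, this lasts for time $O(R^{-4})$ in each round. A round therefore gains $O(\epsilon R^{-4})$, and the whole crossing takes $\Omega(R^5/\epsilon)=\Omega(\epsilon^{-6})$ rounds. Appendix C gives the proof.

Although their Theorem 4.2 does not require it, the instance of Anonymous (2026) starts from $B^0=0$ and has a minimizer nearby. Both features can be added to ours.

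**Corollary 4.3** (Zero initialization). *There is an absolute constant $c>0$ such that, for $K\ge2$ and $0<\epsilon\le c\,3^{-K}$, conclusion (2) holds on a rank-one instance with two equally weighted clients and $B^0=0$. Its parameters $L,\zeta,\Delta_0,\|V^0\|$ are bounded by absolute constants, and $J$ has a global minimizer at distance one from $V^0$.*

The corollary uses $3\times4$ matrices and an accuracy threshold exponential in $K$. The earlier zero-initialized instance is $2\times2$ and has a threshold of order $K^{-2}$.

## 5 FEDSTABLORA

### 5.1 Method

FedStabLoRA (Anonymous, 2026) has parameters $\eta>0$ and $\mu\ge0$ with $\eta\mu\le1$, and uses the scale $s=\eta\sum_{k<K}(1-\eta\mu)^k$. Client $i$ stores a matrix $Y_i^t$, initially zero. Let $\bar Y^t=\sum_ip_iY_i^t$ and $C_i^t=Y_i^t-\bar Y^t$. Starting at $V^t$, each client in the participating set $S_t$ takes $K$ steps

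$$V_{i,k+1}^t=V_{i,k}^t-\eta\big[\nabla J_i(V_{i,k}^t)-C_i^t+\mu(V_{i,k}^t-V^t)\big].$$

With $D_i^t=V_{i,K}^t-V^t$ and $q=\sum_{i\in S_t}p_i$, the round ends with

$$Y_i^{t+1}=Y_i^t-D_i^t/s\quad(i\in S_t),\qquad V^{t+1}=V^t+\frac1q\sum_{i\in S_t}p_iD_i^t.\tag{3}$$

The other states are unchanged. Full participation means $S_t=[N]$, so $q=1$. Partial participation means that $p_i=1/N$ and that $S_t$ is a fresh uniform subset of size $M$, so $q=M/N$.

### 5.2 Convergence under Full and Partial Participation

**Theorem 5.1.** *Let Assumptions 3.1–3.3 hold. There are $c,C>0$, determined by $L,\zeta,\Delta_0,\|V^0\|$, such that in either participation model and for all $K,T\ge1$, parameters with $s=cq\sqrt{p_{\min}/T}$ give*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(V^t)\|^2\le\frac{C}{q\sqrt{p_{\min}T}}.$$

For $q=1$ this is Theorem 5.1 of Anonymous (2026). Under partial participation it gives their Theorem 5.2, with $s=cM/(N^{3/2}\sqrt T)$ and bound $CN^{3/2}/(M\sqrt T)$.

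**Proof idea.** Each client state encodes a quadratic that lies above $J_i$ on a ball, and the server iterate minimizes the average of these quadratics. A participating client replaces its quadratic by one that is tighter at the current point. The minimum value therefore decreases, whichever clients participate. Appendix D gives the proof.

## 6 CONCLUSION

The $\epsilon^{-6}$ barrier for FedAvg(LoRA) already occurs with exactly balanced factors, where it follows from a two-variable recursion. The exponent comes from crossing a distance of order $\epsilon^{-1}$ at a rate of $O(\epsilon^5)$ per round. For $2\le K\le10^{-7}/\epsilon$, the upper and lower bounds agree up to constants independent of $K$.

## A TECHNICAL PRELIMINARIES

The following lemma is needed only for the upper bounds.

**Lemma A.1** (Bounds on a ball). *Let Assumptions 3.1–3.3 hold. On $\{\|V\|\le2R\}$, each $\nabla J_i$ is Lipschitz with constant*

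$$\ell=G+6LR^2,\qquad G=\sqrt{2L\Delta_0}+\zeta/\sqrt{p_{\min}}+L\|V^0\|^2/2.$$

*Moreover, at every $V$,*

$$\sum_ip_i\|\nabla J_i(V)\|^2\le\|\nabla J(V)\|^2+\zeta^2\|V\|^2.\tag{4}$$

*Proof.* A gradient step of size $1/L$ lowers $F$ by at least $\|\nabla F\|^2/(2L)$, so $\|\nabla F(B^0A^0)\|^2\le2L\Delta_0$. Since $\|BA\|\le\|V\|^2/2$, Assumptions 3.1 and 3.3 give $\|\nabla F_i(0)\|\le G$.

On the ball, $V\mapsto BA$ is $2R$-Lipschitz and $\|BA\|\le2R^2$. In operator norm, the block matrix in (1) is therefore bounded by $G+2LR^2$ and is $2LR$-Lipschitz. Its product with $V$ has Lipschitz constant at most $G+2LR^2+4LR^2$.

Equation (1) also gives $\|\nabla J_i(V)-\nabla J(V)\|\le\|V\|\,\|\nabla F_i(BA)-\nabla F(BA)\|$. The variance identity now yields (4). □

## B PROOF OF THE UPPER BOUND

**Step 1: choose the ball.** Put $\Gamma=4\Delta_0+1$ and $R=\|V^0\|+\sqrt{\Gamma T\gamma}$, and take $\ell$ from Lemma A.1. Here $C$ denotes constants with the dependence allowed for $a_0$. Both $R^2$ and $\ell$ are at most $C(1+T\gamma)$. Using $\gamma\le a/\sqrt T$ and $(\theta\zeta)^2T^4\gamma^6\le a^6$, we get

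$$\gamma\ell\le C(a+a^2),\qquad T\gamma^3\ell^2R^2(\theta\zeta)^2\le C(\theta\zeta)^2(T\gamma^3+T^4\gamma^6)\le C(a^3+a^6).$$

Choose $a_0$ so that the first quantity is at most $1/4$ and the second is at most $1/8$.

**Step 2: analyze a round with $\|V^t\|\le R$.** Since $\nabla J_i(0)=0$, induction on $k$ gives $\|V_{i,k}^t\|\le(1+\eta\ell)^kR\le2R$. In particular, $\|V^{t+1}\|\le2R$. The errors $E_k=\|\nabla J_i(V_{i,k}^t)-\nabla J_i(V^t)\|$ satisfy $E_{k+1}\le E_k+\eta\ell(E_k+\|\nabla J_i(V^t)\|)$. Hence, for $k<K$,

$$E_k\le\big((1+\eta\ell)^k-1\big)\|\nabla J_i(V^t)\|\le2\theta\gamma\ell\,\|\nabla J_i(V^t)\|.$$

The direction $d_t=(V^t-V^{t+1})/\gamma$ is the weighted average of the local gradients. Jensen's inequality, (4) and Step 1 give

$$\|d_t-\nabla J(V^t)\|^2\le4\theta^2\gamma^2\ell^2\big(\|\nabla J(V^t)\|^2+\zeta^2R^2\big)\le\tfrac14\|\nabla J(V^t)\|^2+\frac1{2T\gamma}.$$

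Smoothness on the ball and polarization then imply

$$J(V^{t+1})-J(V^t)\le-\gamma\langle\nabla J(V^t),d_t\rangle+\frac\gamma8\|d_t\|^2\le-\frac\gamma4\big(\|\nabla J(V^t)\|^2+\|d_t\|^2\big)+\frac1{4T}.$$

**Step 3: sum over rounds.** If $t<T$ and $V^0,\dots,V^t$ have norm at most $R$, then

$$\gamma\sum_{j\le t}\big(\|\nabla J(V^j)\|^2+\|d_j\|^2\big)\le\Gamma.$$

Cauchy–Schwarz gives $\|V^{t+1}-V^0\|\le\sqrt{\Gamma T\gamma}$, so $\|V^{t+1}\|\le R$. By induction, the display holds for $t=T-1$. Dividing by $T\gamma$ proves Theorem 4.1. □

## C PROOF OF THE LOWER BOUND

### C.1 The Instance and Its Parameters

Set

$$\lambda=\frac1{100},\qquad R=\frac{10^{-5}}\epsilon,\qquad H(x)=\exp(\lambda\sin x),\qquad\psi(u)=\frac u{1+u^2}.$$

Then $R\ge100K\ge200$ and $0.99\le H\le1.02$. Define

$$g(x)=\epsilon\min\big\{1,\ |x|^{-1/2},\ (9R^2+1-|x|)_+\big\},\qquad f(x)=\int_x^\infty g,\qquad Q(x,y)=\arctan\big(H(x)y\big).$$

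For $X\in\mathbb R^{2\times2}$, the instance is

$$F_\pm(X)=f(X_{11})\mp Q(X_{11},X_{12}+X_{21}),\qquad B^0=(A^0)^\top=(1,0)^\top.$$

The function $g$ is $\epsilon$-Lipschitz, and $0\le f\le4\epsilon\sqrt{9R^2+1}\le1$. Since $F(X)=f(X_{11})$, we may take $F_\star=0$, and then $\Delta_0\le1$.

With $u=H(x)y$, the derivatives of $Q$ are

$$Q_x=\lambda\cos(x)\psi(u),\qquad Q_y=\frac H{1+u^2},$$

$$Q_{xx}=-\lambda\sin(x)\psi(u)+\lambda^2\cos^2(x)\,u\psi'(u),\qquad Q_{xy}=\lambda H\cos(x)\psi'(u),\qquad Q_{yy}=-\frac{2H^2\psi(u)}{1+u^2}.$$

Because $|\psi|\le1/2$ and $|\psi'(u)|\le1/(1+u^2)$, the gradient and Hessian of $Q$ have norm at most $1.1$. The linear map $X\mapsto(X_{11},X_{12}+X_{21})$ has operator norm $\sqrt2$. So the assumptions hold with $L=3$ and $\zeta=2$.

### C.2 Local and Server Dynamics

Suppose client $\pm$ has factors $B=A^\top=(v,\pm w)^\top$, and put $u=2H(v^2)vw$. Then

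$$-\nabla F_\pm(BA)=\begin{pmatrix}g(v^2)+\lambda\cos(v^2)\psi(u)&\pm H(v^2)/(1+u^2)\\\pm H(v^2)/(1+u^2)&0\end{pmatrix}.$$

This matrix is symmetric, so a local step preserves the form of the factors. In a round with stepsize $\eta\in(0,1]$, both clients follow the same recursion from $w_0=0$:

$$v_{k+1}=v_k+\eta\Big[v_kg(v_k^2)+\lambda v_k\cos(v_k^2)\psi(u_k)+\frac{H(v_k^2)w_k}{1+u_k^2}\Big],\qquad w_{k+1}=w_k+\frac{\eta H(v_k^2)v_k}{1+u_k^2}.\tag{5}$$

Averaging returns $B=A^\top=(v_K,0)^\top$. Thus the server state is a single number $v^t$, with $v^0=1$.

For $1\le v\le3R$ we have $vg(v^2)=\epsilon$. In this range the server gradient has norm $\sqrt2\,\epsilon$, and the first recursion becomes

$$v_{k+1}-v_k=\eta\big[\epsilon+\kappa(v_k)\,v_k\psi(u_k)\big],\qquad\kappa(v)=\lambda\cos(v^2)+\frac1{2v^2}.\tag{6}$$

### C.3 Length of a Local Step

**Lemma C.1** (Every step is short). *In a round with $v_0\in[1,2R]$, all local iterates satisfy $v_k\ge1$ and $|v_k-v_0|\le k$. Moreover,*

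$$|v_{k+1}-v_k|\le\epsilon+\frac{|\kappa(v_k)|}{v_0}\quad(k<K),\qquad0=w_0\le w_1\le\dots\le w_K\le3R.\tag{7}$$

*Proof.* Suppose the first two claims hold through index $k<K$. Then $v_0,\dots,v_k\in[1,3R]$, and (5) gives $w_0\le\dots\le w_{k+1}$. If $k\ge1$, then $w_k\ge w_1=\eta H(v_0^2)v_0$, and hence

$$u_k\ge\eta v_0v_k.$$

Substituting $\eta v_k\le u_k/v_0$ removes the stepsize from both recursions:

$$0\le\eta v_k\psi(u_k)\le\frac{u_k\psi(u_k)}{v_0}\le\frac1{v_0},\qquad w_{k+1}-w_k\le\frac{H(v_k^2)\psi(u_k)}{v_0}\le1.$$

For $k=0$ we have $\psi(u_0)=0$. In both cases, (6) gives the step bound in (7), which is less than one.

A backward step requires $\cos(v_k^2)<0$, so it starts at $v_k>\sqrt{\pi/2}>1.2$. Its length is at most $\lambda$, because $\kappa\ge-\lambda$. Thus $v_{k+1}\ge1$, which completes the induction. Finally, $w_K\le w_1+K\le2.04R+K\le3R$. □

### C.4 Progress through the Slow Set

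Define the slow set and the potential by

$$\mathcal I=\{v\in[R,2R]:\cos(v^2)\le-\tfrac12\},\qquad\Phi(v)=\big|\mathcal I\cap(-\infty,v]\big|,$$

where $|\cdot|$ denotes length. The function $\Phi$ is nondecreasing and 1-Lipschitz.

**Lemma C.2** (Gain in one round). *Every round with $v_0\in[1,2R]$ satisfies $\Phi(v_K)-\Phi(v_0)\le\epsilon/(2R^4)$.*

*Proof.* If $v_0<R-K$, then $v_K<R$ and $\Phi(v_K)=0$. Otherwise every $v_k$ lies in $[R/2,3R]$. Then $1/(2v_k^2)\le\lambda/200$, and (7) bounds every step by $3\lambda/R$.

Divide the round into $K-1$ *moves*. Move 1 goes from $v_0$ to $v_2$; this is where we use $K\ge2$. For $2\le k<K$, move $k$ goes from $v_k$ to $v_{k+1}$. Both endpoints of move $k$ lie within $3\lambda/R$ of $v_k$. Since $v_1-v_0=\eta\epsilon$, the displacement of move $k$ is at most

$$\eta\big[2\epsilon+\kappa(v_k)\,v_k\psi(u_k)\big].\tag{8}$$

Suppose that move $k$ increases $\Phi$.

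**Step 1: the move gains little.** It passes a point $z\in\mathcal I$, and $|z^2-v_k^2|\le5R\cdot3\lambda/R=0.15$. Hence $\cos(v_k^2)\le-0.35$, so $\kappa(v_k)\le-\lambda/3$ and $\kappa(v_k)v_k\le-R/600$. By (8), the gain in $\Phi$ is at most $2\eta\epsilon$.

**Step 2: the clients are still close.** The displacement is positive, so (8) also gives

$$\psi(u_k)<\frac{1200\epsilon}R<\frac1{40R^2}.$$

On the interval $[1/(20R^2),\,20R^2]$ we have $\psi(u)=1/(u+u^{-1})\ge1/(40R^2)$. Also $u_k\le20R^2$, because $v_k,w_k\le3R$. Therefore $u_k<1/(20R^2)$.

**Step 3: the move is early.** For $j\le k$, the bounds $w_j\le w_k$ and $v_j\le6v_k$ give $u_j\le7u_k\le1$. By (5), each of the first $k$ steps increases $w$ by at least $0.99\eta R/4$. Thus $u_k\ge0.99Rw_k\ge k\eta R^2/5$, and Step 2 forces $k<1/(4\eta R^4)$.

So at most $1/(4\eta R^4)$ moves increase $\Phi$, each by at most $2\eta\epsilon$. □

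### C.5 Counting Rounds

*Proof of Theorem 4.2.* The inequality $\cos x\le-1/2$ holds on one third of each period, and hence on a subset of $[R^2,4R^2]$ of length at least $R^2-3$. Substituting $x=v^2$ gives $|\mathcal I|\ge(R^2-3)/(4R)\ge R/5$.

Let $\tau$ be the first round with $v^\tau>2R$, with $\tau=\infty$ if there is none. For $t<\tau$, Lemma C.1 gives $v^t\in[1,2R]$, so $\|\nabla J(V^t)\|=\sqrt2\,\epsilon>\epsilon$. If $\tau$ is finite, then $\Phi$ rises from $0$ to $|\mathcal I|$ in $\tau$ rounds. By Lemma C.2,

$$\tau\ge\frac R5\cdot\frac{2R^4}\epsilon=4\cdot10^{-26}\epsilon^{-6}.\qquad\square$$

The same proof applies from any server state in $[1,R]$, since $\Phi$ vanishes there.

### C.6 Zero Initialization

To prove Corollary 4.3, we add coordinates that drive $v$ from $0$ to $1$ while acting equally on its two copies.

**Step 1: extend the instance.** Fix a smooth function $\sigma$ that equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and has $\sigma'>0$ in between. Put $\delta=1/(3\max\sigma')$. Fix a smooth nondecreasing $\omega$ with $\omega(b)=1/4$ for $b\le0$ and $\omega(b)=b$ for $b\ge1/2$.

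Index rows by $0,1,2$ and columns by $*,0,1,2$. Let $F_\pm$ act on the block with indices $1,2$, and define

$$P(X)=3-\sigma(X_{00}/4)-\sigma(X_{00}-2)\Big[\sigma(X_{1*})+\sigma\Big(\frac{X_{01}}{\omega(X_{0*})}\Big)\Big],$$

$$\widetilde F_\pm(X)=\sigma(2X_{00}+1)\big(F_\pm(X)+\delta P(X)\big),\qquad B^0=0,\qquad A^0=(1,1,0,0).$$

We have $0\le P\le3$. Its first two derivatives are bounded, because $1/\omega,\omega',\omega''$ are bounded and the derivatives of $\sigma$ vanish outside $[-1,1]$. Consequently $\widetilde F_\pm$ are bounded and have bounded Lipschitz gradients, all with absolute constants.

Their average is nonnegative and vanishes at $B=(-1,0,0)^\top$, $A=A^0$, which is the required minimizer. This use of an outer cutoff comes from Anonymous (2026). The cutoff does not affect gradients where $X_{00}\ge0$.

**Step 2: compute the dynamics.** We claim that the factors always have the form

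$$B=(b,v,\pm w)^\top,\qquad A=(1,a,v,\pm w),\qquad a\ge1,\qquad0\le a-b\le1.$$

At such a point $X_{00}=ab\ge0$. If $ab\le1$, the last term of $P$ has zero gradient. If $ab>1$, then $b>1/2$, and near this point the bracket in $P$ equals $\sigma(B_1A_*)+\sigma(A_1/A_*)$. Its partial derivatives in $B_1$ and $A_1$ both equal $\sigma'(v)$, and its partial derivative in $A_*$ is zero.

The term $\delta P$ therefore adds $\eta\beta a$ to $b$, adds $\eta\beta b$ to $a$, and adds $\eta\nu$ to both copies of $v$, where

$$\beta=\delta\big[\tfrac14\sigma'(ab/4)+2\sigma'(ab-2)\sigma(v)\big]\in[0,1],\qquad\nu=\delta\,\sigma(ab-2)\sigma'(v)\in[0,1].$$

So $a$ does not decrease and $a-b$ is multiplied by $1-\eta\beta$, which proves the claim. The pair $(v,w)$ follows (5) with the extra term $\eta\nu$, and this term vanishes when $v\ge1$.

**Step 3: handle the initial rounds.** In a round starting with $0\le v<1$, the recursion keeps $v,w\ge0$, and each step multiplies $1+v+w$ by at most $3$. Take $c\le10^{-7}$, so that $R\ge100\cdot3^K$. The first server state with $v\ge1$, if there is one, then has $v\le2\cdot3^K\le R$. From that state on, Appendices C.3–C.5 apply.

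It remains to check that server states with $0\le v<1$ are not $\epsilon$-stationary. At such a state, $-\nabla J$ has one entry $\beta a$ and two entries $\epsilon v+\nu$. Let $c_0=\frac\delta4\min_{[0,3/4]}\sigma'>0$.

- If $ab\le3$, then $\beta a\ge c_0$.
- If $ab>3$ and $v\le3/4$, then $\nu\ge c_0$.
- If $v>3/4$, then $\|\nabla J\|\ge\frac34\sqrt2\,\epsilon>\epsilon$.

Taking $c=\min\{10^{-7},c_0\}$ completes the proof. □

## D PROOF OF THE FEDSTABLORA GUARANTEE

Write $p=p_{\min}$ and $h=s/q=c\sqrt{p/T}$. Set

$$\Gamma=1+\Delta_0+2\|V^0\|^2(2L\Delta_0+\zeta^2),\qquad R=\|V^0\|+\sqrt{2\Gamma Th}+4\sqrt{\Gamma h/p}.$$

The constant of Lemma A.1 satisfies

$$h\ell\le C'(h/\sqrt p+Th^2+h^2/p)\le C'(c+2c^2),$$

where $C'$ depends only on $L,\zeta,\Delta_0,\|V^0\|$. Choose $c\le1$ so that $s\ell\le h\ell\le1/10$. Define

$$g_i^t=\nabla J_i(V^t)-C_i^t,\qquad Z_i^t=C_i^t-D_i^t/s,$$

the latter for $i\in S_t$.

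### D.1 Local Updates

**Lemma D.1** (The returned gradient). *If $\|V^t\|\le R$ and $\frac{10}9s\|g_i^t\|\le R$, then the local iterates of client $i$ have norm at most $2R$, and $\|Z_i^t-\nabla J_i(V^t)\|\le\|g_i^t\|/9$.*

*Proof.* Unrolling the local recursion gives

$$V_{i,k}^t-V^t=-\sum_{j<k}\eta(1-\eta\mu)^{k-1-j}\big[\nabla J_i(V_{i,j}^t)-C_i^t\big].$$

The weights are nonnegative and sum to at most $s$, with equality for $k=K$. Suppose $\|V_{i,j}^t-V^t\|\le\frac{10}9s\|g_i^t\|$ for all $j<k$. These points have norm at most $2R$, so their gradients are within $\|g_i^t\|/9$ of $\nabla J_i(V^t)$. Every bracket then has norm at most $\frac{10}9\|g_i^t\|$, which proves the same displacement bound for $k$. Taking $k=K$ shows that $Z_i^t$ is a convex combination of these gradients. □

### D.2 Quadratic Surrogates

For an anchor $U$ and a slope $Z$, define

$$\varphi_i(V;U,Z)=J_i(U)+\langle Z,V-U\rangle+\frac{\|V-U\|^2}{2h}+2h\|Z-\nabla J_i(U)\|^2.$$

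**Lemma D.2** (Majorization). *If $\|U\|,\|V\|\le2R$, then*

$$\varphi_i(V;U,Z)-J_i(V)\ge\frac h8\|\nabla_V\varphi_i(V;U,Z)-\nabla J_i(V)\|^2.$$

*Proof.* Put $\alpha=\|V-U\|/h$ and $\beta=\|Z-\nabla J_i(U)\|$. By smoothness, the left side is at least $h(0.45\alpha^2-\alpha\beta+2\beta^2)\ge h(0.2\alpha^2+\beta^2)$. The gradient difference has norm at most $1.1\alpha+\beta$. Cauchy–Schwarz gives $(1.1\alpha+\beta)^2\le8(0.2\alpha^2+\beta^2)$. □

### D.3 Descent and Convergence

*Proof of Theorem 5.1.* **Step 1: identify the server iterate.** Let $\varphi_i^0=\varphi_i(\cdot\,;V^0,0)$. Set $\varphi_i^{t+1}=\varphi_i(\cdot\,;V^t,Z_i^t)$ for $i\in S_t$, and $\varphi_i^{t+1}=\varphi_i^t$ otherwise. The updates (3) give $V^t=V^0-h\bar Y^t$, and $Z_i^t=Y_i^{t+1}-\bar Y^t$ for $i\in S_t$. By induction,

$$\nabla\varphi_i^t(V)=Y_i^t+(V-V^0)/h,\qquad\text{so}\qquad\nabla\varphi_i^t(V^t)=C_i^t.$$

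Since $\sum_ip_iC_i^t=0$, the point $V^t$ minimizes $\sum_ip_i\varphi_i^t$. Define $\mathcal P_t=\sum_ip_i\varphi_i^t(V^t)-F_\star$. Whenever $V^0,\dots,V^t$ have norm at most $2R$, Lemma D.2 gives

$$\varphi_i^t(V^t)\ge J_i(V^t)+\frac h8\|g_i^t\|^2,\qquad\mathcal P_t\ge\frac h8\sum_ip_i\|g_i^t\|^2\ge0.\tag{9}$$

Also $\mathcal P_0=\Delta_0+2h\sum_ip_i\|\nabla J_i(V^0)\|^2\le\Gamma$, by (4), $h\le1$ and $\|\nabla J(V^0)\|^2\le2L\Delta_0\|V^0\|^2$.

**Step 2: prove descent on every sampling path.** We show by induction that, for each $t<T$, we have $\|V^{t+1}\|\le R$ and

$$\mathcal P_{t+1}+\frac{\|V^{t+1}-V^t\|^2}{2h}\le\mathcal P_t-\frac h{10}\sum_{i\in S_t}p_i\|g_i^t\|^2.\tag{10}$$

The earlier rounds give $\mathcal P_t\le\Gamma$. By (9), $\frac{10}9s\|g_i^t\|\le\frac{10}9\sqrt{8\Gamma h/p}\le R$, so Lemma D.1 applies. For $i\in S_t$, it yields

$$\varphi_i^{t+1}(V^t)\le J_i(V^t)+\frac{2h}{81}\|g_i^t\|^2\le\varphi_i^t(V^t)-\frac h{10}\|g_i^t\|^2.$$

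The quadratic $\sum_ip_i\varphi_i^{t+1}$ has Hessian $I/h$ and minimizer $V^{t+1}$. Hence the left side of (10) equals $\sum_ip_i\varphi_i^{t+1}(V^t)-F_\star$, and (10) follows.

The point $V^{t+1}$ is an average of local iterates, so it has norm at most $2R$, and (9) gives $\mathcal P_{t+1}\ge0$. Summing (10) and applying Cauchy–Schwarz gives $\|V^{t+1}-V^0\|\le\sqrt{2\Gamma Th}$. Thus $\|V^{t+1}\|\le R$.

**Step 3: take expectations.** Given the past, each client participates with probability $q$. Moreover $\sum_ip_ig_i^t=\nabla J(V^t)$, so the sum in (10) has conditional expectation at least $q\|\nabla J(V^t)\|^2$. Telescoping gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(V^t)\|^2\le\frac{10\Gamma}{qhT}=\frac{10\Gamma/c}{q\sqrt{p_{\min}T}}.\qquad\square$$
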